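# How Much of the Propensity Law Does a Noisy Fragility Profile Reveal?

Claude

*Autonomous unpublished manuscript*

## Abstract

The fragility profile of a classifier gives, for each $\chi^2$ budget, the largest gain in reliability that a reweighting inside one confidence level can produce. Liang et al. (2026) proved that the exact profile, known at every budget, determines the centred within-level law of the correctness propensity. They left the stability of this inversion open. We show that the inverse has modulus of continuity of exact order $\varepsilon^{1/\max(p,3)}$ in the Wasserstein distance $W_p$, with no regularity assumption on the law. We then dispense with the whole curve. If the profile is read at $m$ budgets, chosen in $k$ adaptive rounds, each with error at most $\varepsilon$, the optimal worst-case error in $W_p$ is of order $\varepsilon^{1/\max(p,3)}+m^{-\min(1,k/p)}$. The single exception is $p=k=1$, where the second term is $(\log m)/m$. The upper and lower bounds match for every $p\in[1,\infty)$ and every $k$.

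## 1 Introduction

Inputs that receive the same confidence can have different chances of being classified correctly. Reweighting them changes the reliability of that confidence level and leaves the score distribution alone. Liang et al. (2026) call the largest such change, as a function of a $\chi^2$ budget, the *fragility profile*. Their identifiability theorem (their Theorem 2) says that the upward profile determines the centred law of the correctness propensity within the level.

That theorem needs exact values at a continuum of budgets, and its reconstruction differentiates twice. The authors point out that they have no modulus of continuity for the inverse and that their seven-point grid is too coarse to invert. This paper asks what finitely many inexact values determine.

The first answer concerns noise. Two laws whose profiles differ by at most $\varepsilon$ are within $4\varepsilon^{1/3}$ in $W_3$. This yields the exact order of the modulus in every $W_p$ (Theorem 1), and identifiability is the case $\varepsilon=0$.

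The second answer, our main result, is the optimal error from $m$ noisy values (Theorem 2). Interpolating the profile and applying Theorem 1 does not give it. On a fixed grid the profile can remain uncertain by order $1/m$, from which Theorem 1 gives only $m^{-1/3}$, whereas the true rate in $W_1$ is $(\log m)/m$. The better rate holds because the budgets can sweep quickly through the support only where little mass lies.

**Contributions.**

- A stability inequality for the inverse of the profile, with explicit constants, optimal exponents for all $W_p$, and a better exponent for finitely supported laws (Theorem 1).
- The minimax error of recovery from finitely many budgets, jointly in the noise level and the number of budgets, for every number of rounds (Theorem 2).
- A simple optimal fixed grid (Corollary 1).

## 2 Setup

We use the model of Liang et al. (2026). A classifier has prediction $\hat Y(X)$, confidence $S$ and correctness propensity $\eta(X)=\Pr(\hat Y(X)=Y\mid X)$. All expectations are conditional on one confidence level or bin, and $Z=\eta-\mathbb E\eta$. Let $\mathcal P$ be the set of laws of $Z$ as the law of $\eta$ ranges over all laws on $[0,1]$. Its members are supported in $[-1,1]$ and have mean zero and variance at most $1/4$.

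**The profile.** For $Z\sim\lambda$ and $\rho\ge0$, the upward profile is

$$
\mathcal F_\lambda(\rho)=\sup\{\mathbb E[rZ]:r\ge0,\ \mathbb Er=1,\ \mathbb E(r-1)^2\le\rho\}
=\inf_{\tau\in\mathbb R}\Big\{\tau+\sqrt{(1+\rho)\,\mathbb E(Z-\tau)_+^2}\Big\}. \tag{1}
$$

The second equality holds for every bounded $Z$. It is the $\chi^2$ case of Duchi and Namkoong (2021, Lemma 1). Replacing $Z$ by $-Z$ transfers every result below to the downward profile.

**Distances.** Laws are compared in the Wasserstein distance $W_p$, which on the line is the $L^p(0,1)$ distance between quantile functions. Profiles are compared in the supremum norm, or in the smaller norm

$$\|f\|_*=\sup_{\rho\ge0}\frac{|f(\rho)|}{\sqrt{1+\rho}}.$$

**Finitely many budgets.** A *$k$-round procedure* chooses a finite set of budgets in each of $k$ rounds, using the answers from earlier rounds, and then outputs a law. It is deterministic and uses at most $m$ budgets in total. The answer at $\rho$ may be any number within $\varepsilon$ of $\mathcal F_\lambda(\rho)$. The minimax error is

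$$
\mathcal E_{p,k}(m,\varepsilon)=\inf_{\text{procedures}}\ \sup_{\lambda\in\mathcal P,\ \text{answers}}W_p(\text{output},\lambda).
$$

The case $k=1$ is a grid fixed in advance.

## 3 The inverse of the profile

### 3.1 The whole profile determines the law stably

**Theorem 1 (Profile stability).** *Let $\lambda,\nu\in\mathcal P$.*

1. *$W_3(\lambda,\nu)^3\le54\,\|\mathcal F_\lambda-\mathcal F_\nu\|_*$.*
2. *If $\lambda$ is supported on at most $K$ points, then $W_2(\lambda,\nu)^2\le54K\,\|\mathcal F_\lambda-\mathcal F_\nu\|_*$.*
3. *Let $\omega_p(\varepsilon)$ be the supremum of $W_p$ over pairs in $\mathcal P$ whose profiles differ by at most $\varepsilon$ in the supremum norm. For $p\in[1,\infty)$ and $\varepsilon\in(0,1]$,*
$$\tfrac1{24}\,\varepsilon^{1/\max(p,3)}\le\omega_p(\varepsilon)\le4\,\varepsilon^{1/\max(p,3)}.$$

*Proof in Appendices B and D.1.*

Close profiles have close transforms $\tau\mapsto\mathbb E(Z-\tau)_+^2$. Between two corresponding quantiles the difference of the transforms is convex or concave, and a uniformly small convex function cannot bend much over a long interval. This gives part 1.

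Part 2 applies when one of the laws comes from a readout with $K$ cells. Its exponent and its linear dependence on $K$ are both optimal (Appendix D.1).

### 3.2 Finitely many budgets

**Theorem 2 (Optimal recovery).** *Let $p\in[1,\infty)$ and $k\ge1$. For all $m\ge2$ and $\varepsilon\in[0,1]$,*

$$
\mathcal E_{p,k}(m,\varepsilon)\ \asymp\ \varepsilon^{1/\max(p,3)}+
\begin{cases}(\log m)/m,&p=k=1,\\[2pt] m^{-\min(1,\,k/p)},&\text{otherwise,}\end{cases}
$$

*with constants depending only on $p$ and $k$. One procedure attains the upper bound for all $p$ simultaneously, even if the error at budget $\rho$ may be as large as $\varepsilon\sqrt{1+\rho}$. Proof in Appendices C and D.*

Without noise, the best rate $1/m$ therefore takes exactly $\max(2,\lceil p\rceil)$ rounds. Further rounds do not improve the noise term.

The natural coordinate for a budget is $v=1/(1+\rho)$, the effective sample fraction of a reweighting that spends it. Each budget probes the law at the minimiser $\tau$ in (1). Where these minimisers are dense, a local form of Theorem 1 applies. Where they are sparse, the mass above $\tau$ must be concentrated near a single point, which limits how much mass can be misplaced. Later rounds refine the grid near such places.

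**Corollary 1 (An optimal fixed grid).** *Let $m\ge2$. Suppose the finitely many points $1/(1+\rho_j)$, together with $0$ and $1$, leave no gap longer than $1/m$. If $\lambda,\nu\in\mathcal P$ satisfy $|\mathcal F_\lambda(\rho_j)-\mathcal F_\nu(\rho_j)|\le\varepsilon\sqrt{1+\rho_j}$ for every $j$, then*

$$
W_1(\lambda,\nu)\le C\Big(\varepsilon^{1/3}+\frac{\log m}m\Big),\qquad
W_p(\lambda,\nu)\le C_p\big(\varepsilon^{1/\max(p,3)}+m^{-1/p}\big)\quad(1<p<\infty).
$$

The budgets $\rho_j=m/j-1$, $1\le j<m$, form such a grid.

For comparison, Liang et al. use six budgets in $[0,1]$ together with $\rho=3$. Give $\eta\in\{0,\frac13,\frac23,1\}$ the masses $(9,0,3,4)/16$ or $(8,3,0,5)/16$. By their Theorem 1, both profiles equal $\sqrt{37\rho/192}$ for $\rho\le37/27$ and equal $5/8$ for $\rho\ge3$. The two laws thus agree at all seven budgets, yet they are $1/12$ apart in $W_1$.

## 4 Related work

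**Fragility and robust expectations.** The closest work is Liang et al. (2026), to whom the model and the identifiability theorem are due. Their proof combines the dual (1) with the fact that a stop-loss transform determines a law. The right side of (1) is the second-order risk measure of Krokhmal (2007). We keep their parametrisation by the truncation point $\tau$, and the derivative identity in (3) below is equivalent to one they compute. We know of no earlier modulus or finite-budget rate for this inverse problem.

**Transport distances and integrated tails.** Rio (2009) bounds $W_r^r$ on the line by a multiple of the Zolotarev distance of order $r$. Bobkov treats modified Zolotarev distances, and Bołbotowski and Bouchitté (2025) treat order two in all dimensions. For laws of equal variance, Theorem 1(1) also follows, up to its constant, from our Lemma 3(a) and Rio's inequality of order three. Theorem 2 needs a version that uses the transforms only where they are known to be close. We prove that version directly (Lemma 4).

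**Recovery from finitely many values.** By (1), a profile value specifies a supporting line of a convex function. Gardner, Kiderlen and Milanfar (2006) and Guntuboyina (2012) recover convex sets from noisy support functions, and Rote (1992) analyses adaptive approximation of convex functions. Their losses measure the convex object itself, whereas our target involves its second derivative. Lim and Zhang (2026) recover a law in $W_1$ from basket-call prices, which are linear in the law; profile values are not. Outputting any consistent object, and proving lower bounds with an adversary, are standard in information-based complexity (Traub, Wasilkowski and Woźniakowski, 1988). Moment matching is likewise a standard source of hard pairs.

## 5 Limitations and conclusion

The errors in our model are bounded and worst-case. Independent random errors, or randomised procedures, may have different rates. The results take the accuracy of the profile as given, and one label per input does not supply that accuracy for the unobserved propensity. Our procedure selects a law consistent with the answers, and we do not analyse the cost of finding one. The constants in Theorem 2 are not optimised, and only the $\chi^2$ budget is treated.

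Within this model the inversion of the fragility profile is settled up to constants. Noise costs a cube root for $p\le3$, a fixed grid costs $(\log m)/m$ in $W_1$, and adaptive rounds improve the grid term until it reaches $1/m$.

## Appendix A. Conventions and three lemmas

For a set, $|\cdot|$ denotes Lebesgue measure. A *dyadic* number is an integer power of $2$. For a bounded variable $Z$ with essential supremum $z_+$, put

$$
M_1(\tau)=\mathbb E(Z-\tau)_+,\quad M_2(\tau)=\mathbb E(Z-\tau)_+^2,\quad N=\sqrt{M_2},\quad\pi(\tau)=\Pr(Z>\tau).
$$

For $\tau<z_+$ put

$$\sigma=M_1^2/M_2,\qquad L=M_2/M_1,\qquad e=\pi-\sigma,$$

and set $\sigma=0$ on $[z_+,\infty)$. A subscript names the law when needed.

We have $M_2'=-2M_1$ everywhere and $M_1'=-\pi$ almost everywhere. The function $N$ is the $L^2$ norm of a non-negative convex function of $\tau$, so it is convex. Its right derivative is $-\sqrt\sigma$. Hence $\sigma$ is non-increasing and right-continuous. It is also locally Lipschitz on $(-\infty,z_+)$.

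Cauchy–Schwarz and the bound $M_2\le(z_+-\tau)M_1$ give

$$\sigma\le\pi\ \text{ on }\mathbb R,\qquad L(\tau)\le z_+-\tau\ \text{ and }\ \sigma(\tau)\ge\Pr(Z=z_+)\ \text{ for }\tau<z_+. \tag{2}$$

Expanding the square and differentiating $\sigma$ give, on $(-\infty,z_+)$,

$$e(\tau)=\mathbb E\Big[\Big(1-\frac{Z-\tau}{L(\tau)}\Big)^2;\,Z>\tau\Big],\qquad-\sigma'=\frac{2e}L\ \text{ a.e.} \tag{3}$$

**Contact points.** For $v\in[0,1]$ let

$$\Phi(v)=\inf_\tau\{\sqrt v\,\tau+N(\tau)\}.$$

Then $\Phi(0)=0$ and $\Phi(1)=\mathbb EZ$. By (1), $\Phi(v)=\mathcal F(\rho)/\sqrt{1+\rho}$ at $v=1/(1+\rho)$. Call a minimiser a *contact point for $v$*. By convexity, $\tau$ is one exactly when $\sigma(\tau)\le v\le\sigma(\tau-)$. Convexity also gives a *restriction rule*: the infimum may be restricted to $\tau\le x$ if $\sigma(x)\le v$, and to $\tau\ge y$ if $\sigma(y)\ge v$.

**Lemma 1 (Concentration).** *For $\tau<z_+$, with $L=L(\tau)$ and $e=e(\tau)$,*

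$$\sigma(\tau+L/2)\ge\pi(\tau)-4e,\qquad\Pr(Z\ge\tau+2L)\le e.$$

*Proof.* The second bound is immediate from (3). For the first, put $x=\tau+L/2<z_+$, $a=2/L$ and

$$\psi(z)=2a(z-x)-a^2(z-x)^2=1-4\big(1-(z-\tau)/L\big)^2.$$

Since $\psi\le0$ on $(\tau,x]$,

$$\sigma(x)\ge2aM_1(x)-a^2M_2(x)=\mathbb E[\psi(Z);Z>x]\ge\mathbb E[\psi(Z);Z>\tau]=\pi(\tau)-4e.\qquad\square$$

**Lemma 2 (Covering).** *Let $\ell,\zeta>0$ and $T=\{\tau\in[-1,z_+):\ell\le L(\tau)<2\ell,\ e(\tau)\le\zeta\}$. The numbers within $\zeta$ of $\pi(T)$ are covered by ten intervals of length $6\zeta$.*

*Proof.* Assume $T\ne\emptyset$ and pick $\tau_0\in T$ with $\tau_0\le\inf T+\ell/2$. For $\tau\ge\tau_0+4\ell$, Lemma 1 gives $\pi(\tau)\in[0,\zeta]$. The rest of $T$ lies in nine intervals of length $\ell/2$. If $\tau<\tau'$ are points of $T$ in the same one, then

$$\pi(\tau)\ge\pi(\tau')\ge\pi(\tau+L(\tau)/2)\ge\pi(\tau)-4\zeta$$

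by (2) and Lemma 1. So ten intervals of length $4\zeta$ cover $\pi(T)$. $\square$

For $\lambda,\nu\in\mathcal P$ write $D=N_\lambda^2-N_\nu^2$. Its derivative is Lipschitz, and $D''=2(\pi_\lambda-\pi_\nu)$ almost everywhere.

**Lemma 3 (Comparison).** *Suppose $\lambda,\nu\in\mathcal P$ and $|\Phi_\lambda-\Phi_\nu|\le\varepsilon$ on a set $\Lambda\subset[0,1]$.*

*(a) If $\tau\ge-1$ is a contact point of $\lambda$ for some $v\in\Lambda$, then $D(\tau)\le\sqrt5\,\varepsilon$.*

*(b) If $x<y$ and $v,w\in\Lambda$ satisfy $\sigma_\nu(x)\le v$ and $w\le\sigma_\lambda(y)$, then $w-v\le4\varepsilon/(y-x)$.*

*Both statements also hold with the laws exchanged and $D$ replaced by $-D$.*

*Proof.* (a) We have

$$N_\lambda(\tau)=\Phi_\lambda(v)-\sqrt v\,\tau\le\Phi_\nu(v)+\varepsilon-\sqrt v\,\tau\le N_\nu(\tau)+\varepsilon.$$

For both laws $N(\tau)^2\le\mathbb E(Z+1)^2\le5/4$. Now use $D=(N_\lambda-N_\nu)(N_\lambda+N_\nu)$.

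(b) Assume $w>v$. The restriction rule, applied to $\Phi_\lambda(w)$ and to $\Phi_\nu(v)$, gives

$$\Phi_\lambda(w)-\Phi_\lambda(v)\ge y(\sqrt w-\sqrt v),\qquad\Phi_\nu(w)-\Phi_\nu(v)\le x(\sqrt w-\sqrt v).$$

Hence $(y-x)(\sqrt w-\sqrt v)\le2\varepsilon$. Finally, $w-v\le2(\sqrt w-\sqrt v)$. $\square$

## Appendix B. Proof of profile stability (Theorem 1, upper bounds)

For $u\in(0,1)$ let $q(u)=\inf\{\tau:\pi(\tau)\le u\}$. Then $\tau<q(u)$ exactly when $\pi(\tau)>u$. Let $I_u\subset[-1,1]$ be the interval between $q_\lambda(u)$ and $q_\nu(u)$, closed on the left and open on the right, and let $\Delta(u)=|I_u|$. Then

$$W_p(\lambda,\nu)^p=\int_0^1\Delta^p\,du,\qquad|\{u:\tau\in I_u\}|=|\pi_\lambda(\tau)-\pi_\nu(\tau)|.$$

If $q_\nu(u)<q_\lambda(u)$, then $\pi_\nu\le u<\pi_\lambda$ on $I_u$, so $D$ is convex there.

Suppose that on an interval $(a,b)$ we have $|D|\le B$ and $\pi_\lambda-\pi_\nu$ has constant sign. Fubini's theorem and two integrations by parts give

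$$
\int_0^1\!\!\int_{I_u\cap(a,b)}(\tau-a)(b-\tau)\,d\tau\,du
=\frac12\Big|(b-a)\big(D(a)+D(b)\big)-2\int_a^bD\Big|\le2B(b-a). \tag{4}
$$

**Lemma 4 (Local transport bound).** *For $B\ge0$, let $d_B(u)$ be the supremum of the lengths of open subintervals of $I_u$ on which $|D|\le B$, or zero if there are none. Then $\int_0^1d_B^3\,du\le24B$.*

*Proof.* The function $d_B$ depends continuously on the endpoints of $I_u$, so it is measurable. Let $O_\pm$ be the interior of

$$\{\tau\in[-1,1]:|D(\tau)|\le B,\ \pm(\pi_\lambda-\pi_\nu)(\tau)>0\}.$$

Put $w(\tau)=(\tau-a)(b-\tau)$ on each component $(a,b)$ of $O_+$ or $O_-$, and $w=0$ elsewhere. The components have total length at most $2$, so (4) gives $\int_0^1\int_{I_u}w\le4B$.

An interval $(x,y)\subset I_u$ on which $|D|\le B$ lies in one component. Therefore

$$\int_{I_u}w\ge\int_x^y(\tau-x)(y-\tau)\,d\tau=(y-x)^3/6.$$

Take the supremum over $(x,y)$ and integrate in $u$. $\square$

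*Proof of the upper bounds in Theorem 1.* Let $B=\sqrt5\,\|\mathcal F_\lambda-\mathcal F_\nu\|_*$. Every $\tau$ is a contact point of each law, for $v=\sigma(\tau)$. Lemma 3(a) with $\Lambda=[0,1]$ therefore gives $|D|\le B$ on $[-1,1]$, so $d_B=\Delta$. Lemma 4 proves part 1, since $24\sqrt5<54$.

For part 2, fix an atom $b$ of $\lambda$ and let $U=\{u:q_\nu(u)<q_\lambda(u)=b\}$. If $U$ is non-empty, the union of its intervals $I_u$ has interior $(a,b)$, on which $\pi_\lambda>\pi_\nu$. For $u\in U$,

$$\int_{I_u}(\tau-a)(b-\tau)\,d\tau=\frac{(b-a)\Delta^2}2-\frac{\Delta^3}3\ge\frac{(b-a)\Delta^2}6.$$

By (4), $\int_U\Delta^2\le12B$. The same bound holds on $\{u:b=q_\lambda(u)<q_\nu(u)\}$. Summing over the atoms gives $W_2^2\le24KB$.

The upper bound in part 3 follows from part 1. Indeed $W_p\le W_3$ for $p\le3$, and $W_p^p\le2^{p-3}W_3^3$ for $p\ge3$. $\square$

## Appendix C. Proof of optimal recovery (Theorem 2, upper bound)

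Constants in $\lesssim$ and $O(\cdot)$ depend only on $k$, and in C.4 also on $p$. It suffices to give a procedure that uses $O(m)$ budgets and tolerates errors $\frac\varepsilon2\sqrt{1+\rho}$. The theorem then follows by rescaling $m$ and $\varepsilon$, with $W_p\le2$ covering bounded $m$.

To *query* $v\in(0,1)$ is to use the budget $1/v-1$, which gives $\Phi(v)$ within $\varepsilon/2$. Let $\Lambda$ consist of $0$, $1$ and the points queried so far. A law in $\mathcal P$ is *consistent* if it could have produced the answers so far. Any two consistent laws satisfy the hypothesis of Lemma 3. Put $g(v)=0$ for $v\in\Lambda$. Otherwise let $g(v)$ be the length of the gap of $\Lambda$ that contains $v$.

### C.1 The procedure

Set

$$R=k+1,\qquad\alpha=\frac1{2R},\qquad\beta=(k-1)(1+\alpha).$$

Thus $\beta=0$ for $k=1$, and $1<\beta<k$ for $k\ge2$. A *scale* is a dyadic $\ell\in[1/m,1]$. For each scale define

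$$n_\ell=\lceil m\ell^{1+\alpha}\rceil,\qquad h_1(\ell)=\frac1m,\qquad H_j(\ell)=2h_j(\ell)+\frac{4\varepsilon}\ell,\qquad h_{j+1}(\ell)=\frac{H_j(\ell)}{n_\ell}.$$

Unwinding the recursion gives

$$h_k(\ell)\le H_k(\ell)\lesssim H(\ell),\qquad\text{where }H(x):=m^{-k}x^{-\beta}+\varepsilon/x.$$

Round 1 queries the multiples of $1/m$ in $(0,1)$.

For round $j+1$, choose a consistent law $\xi$. The *centres* of scale $\ell$ are the values $c=\sigma_\xi(y)$ with $y\in\ell\mathbb Z$ and $y\ge-1$. There are at most $2/\ell+1$ of them, since $\sigma_\xi=0$ on $[1,\infty)$. For each scale and each centre, query those of the points

$$c\pm H_j(\ell)\frac i{n_\ell},\qquad c\pm\Big(H_j(\ell)+\ell\Big(\frac i{n_\ell}\Big)^R\Big),\qquad i=0,\dots,n_\ell, \tag{5}$$

that lie in $(0,1)$. A round uses $O\big(\sum_\ell(m\ell^\alpha+1/\ell)\big)=O(m)$ queries.

After round $k$, output any consistent law.

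### C.2 Resolution of the grid

**Lemma 5 (Resolution).** *Let $\lambda,\nu$ be consistent after round $j$. Let $\ell$ be a scale, $t=7^{j-1}\ell$ and $x\ge-1$.*

*(a) Some $v\in[\sigma_\lambda(x+t),\sigma_\lambda(x)]$ has $g(v)\le h_j(\ell)$. If $j\ge2$, it can be chosen within $H_{j-1}(\ell)$ of a centre of scale $\ell$ used in round $j$.*

*(b) $\sigma_\lambda(x+3t)\le\sigma_\nu(x)+H_j(\ell)$.*

*Proof.* Part (a) is clear for $j=1$. We show that (a) implies (b), and that (b) implies (a) for the next round.

Apply (a) to $\nu$ at $x$ and round up to $\Lambda$. Apply it to $\lambda$ at $x+2t$ and round down. This gives $v,w\in\Lambda$ with

$$\sigma_\nu(x+t)\le v\le\sigma_\nu(x)+h_j,\qquad\sigma_\lambda(x+3t)-h_j\le w\le\sigma_\lambda(x+2t).$$

Lemma 3(b) gives $w-v\le4\varepsilon/t\le4\varepsilon/\ell$, which proves (b).

Next, choose $y\in\ell\mathbb Z\cap[x+3t,x+4t]$ and put $c=\sigma_\xi(y)$, where $\xi$ is the law chosen for round $j+1$. Applying (b) to $\lambda$ and $\xi$ in both orders gives

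$$c\le\sigma_\lambda(x)+H_j,\qquad\sigma_\lambda(x+7t)\le c+H_j.$$

So $[\sigma_\lambda(x+7t),\sigma_\lambda(x)]$ meets $[c-H_j,c+H_j]$. After the queries (5), every common point has $g\le H_j/n_\ell=h_{j+1}$. $\square$

From now on, $\Lambda$ is the final grid and $\lambda,\nu$ are consistent after round $k$. Quantities without a subscript refer to $\lambda$. Put $A=8^k$.

Let $t\in[A/m,1]$ be dyadic and let $x\ge-1$. Lemma 5 at scale $t/A$ gives

$$g(v)\lesssim H(t)\ \text{ for some }v\in[\sigma(x+t),\sigma(x)],\qquad\sigma(x+t)\le\sigma_\nu(x)+O(H(t)). \tag{6}$$

We need a finer bound at points where $e$ is small. Let $\tau\in[-1,z_+)$, and let $\ell$ be dyadic with $\ell\le L(\tau)<2\ell$. Suppose $\ell\ge2A/m$ and $e=e(\tau)\le\ell/(6A)$. Then, with $n=m\ell^{1+\alpha}$,

$$g(\sigma(\tau))\lesssim H(\ell)+\frac{\ell^{1/R}e^{1-1/R}}n+\frac\ell{n^R}. \tag{7}$$

For $k=1$ this holds because $g\le1/m\le H(\ell)$.

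For $k\ge2$, use the scale $\ell'=\ell/(2A)$. It satisfies $7^{k-1}\ell'\le L/2$, $3e\le\ell'$ and $n_{\ell'}\gtrsim n$. Lemma 1 gives $\sigma(\tau+L/2)\ge\sigma(\tau)-3e$. By Lemma 5(a), $\sigma(\tau)$ is therefore within $H_{k-1}(\ell')+3e$ of a centre of scale $\ell'$ used in round $k$. If it is within $H_{k-1}(\ell')$, then $g(\sigma(\tau))\le h_k(\ell')\lesssim H(\ell)$. Otherwise it lies between consecutive points $i$ and $i+1$ of the second family in (5), with $\ell'(i/n_{\ell'})^R\le3e$. Their distance is at most

$$\frac{R\ell'}{n_{\ell'}}\Big(\Big(\frac{3e}{\ell'}\Big)^{1/R}+\frac1{n_{\ell'}}\Big)^{R-1},$$

which proves (7). Discarding points outside $(0,1)$ does no harm, since $0,1\in\Lambda$.

### C.3 The quantiles that the grid misses

Put $B=50\varepsilon$, $t_0=6A/m$ and $\gamma=\max(1,\beta)$.

**Lemma 6 (Missed quantiles).** *For dyadic $t\in[t_0,1]$, the set*

$$E_t=\{u:q_\nu(u)<q_\lambda(u),\ \ 13t\le\Delta(u)<26t,\ \ d_B(u)<9t\}$$

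*satisfies*

$$|E_t|\lesssim\varepsilon t^{-2}+(mt)^{-R}+m^{-k}t^{-\gamma}.$$

*Proof.* Fix $u\in E_t$ and let $J_i=[q_\nu(u)+it,\,q_\nu(u)+(i+1)t]$ for $i=1,\dots,11$. Every $\tau$ in these intervals satisfies

$$q_\nu(u)\le\tau-t,\qquad\tau+t\le q_\lambda(u)\le\tau+25t. \tag{8}$$

In particular $\tau<z_+$. So $\sigma$ is Lipschitz on $J_i$, and $\sigma(J_i)$ is an interval.

*Step 1: some $\sigma(J_i)$ has length at most $4\varepsilon/t$ or misses $\Lambda$.* Suppose not. Choose $\tau_i\in J_i$ with $v_i=\sigma(\tau_i)\in\Lambda$. Then $v_4-v_6\ge|\sigma(J_5)|>4\varepsilon/t$, and likewise $v_6-v_8>4\varepsilon/t$. Lemma 3(b), used in both orders, forces

$$\sigma_\nu(\tau_4-t)>v_6>\sigma_\nu(\tau_8+t).$$

Hence $\nu$ has a contact point $y\in[\tau_4-t,\tau_8+t]$ for $v_6$. It satisfies $\tau_1+t\le y\le\tau_{11}-t$. With $b=\sqrt5\,\varepsilon$, Lemma 3(a) gives

$$D(\tau_1)\le b,\qquad D(\tau_{11})\le b,\qquad D(y)\ge-b.$$

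Since $D$ is convex on $[\tau_1,\tau_{11}]$, it is at most $b$ there. For $\tau\in[y,\tau_{11}]$, convexity also gives

$$D(\tau)\ge D(y)+\frac{\tau-y}{y-\tau_1}\big(D(y)-D(\tau_1)\big)\ge-21b,$$

and the same bound holds on $[\tau_1,y]$ by symmetry. So $|D|\le21b\le B$ on an interval of length at least $9t$. This contradicts $d_B(u)<9t$.

*Step 2: a point where $e$ is small.* Let $J$ be an interval given by Step 1. By (3), some $\tau\in J$ has $2e/L\le|\sigma(J)|/t$, where $e=e(\tau)$ and $L=L(\tau)$. If $\sigma(J)$ misses $\Lambda$, it lies in a single gap, whose length is $O(H(t))$ by (6). So one of the following holds:

$$\text{(N)}\quad e\le\frac{2L\varepsilon}{t^2};\qquad\qquad\text{(G)}\quad e\le\frac{L\,g(\sigma(\tau))}{2t}\ \text{ and }\ g(\sigma(\tau))\lesssim H(t).$$

In both cases $e\lesssim LH(t)/t$.

*Step 3: locating $u$.* If $L<t/2$, then (8) and Lemma 1 give

$$u\le\Pr(Z\ge q_\lambda(u))\le\Pr(Z\ge\tau+2L)\le e\lesssim H(t).$$

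Such $u$ lie in one interval of length $O(H(t))$.

Otherwise let $\ell\in[t/2,2]$ be dyadic with $\ell\le L<2\ell$. We claim that, for a constant $C=C(k)$,

$$e\le\zeta_\ell\quad\text{and}\quad0\le\pi(\tau)-u\le\zeta_\ell,\qquad\text{where }\zeta_\ell=C\Big(\frac{\ell\varepsilon}{t^2}+\frac{\ell^{1/2}}{(mt)^R}+\frac{\ell^{1-\beta}}{m^kt}\Big). \tag{9}$$

The inequality $u<\pi(\tau)$ holds because $\tau\in I_u$. For the other two we distinguish two cases.

Suppose $L<50t$. Then $\ell\asymp t$ and $e\lesssim H(t)$. By (8), (2) and (6),

$$u\ge\pi_\nu(\tau-t)\ge\sigma_\nu(\tau-t)\ge\sigma(\tau)-O(H(t))=\pi(\tau)-e-O(H(t)).$$

This gives (9).

Suppose $L\ge50t$. Then $q_\lambda(u)\le\tau+L/2$, so $u\ge\pi(\tau+L/2)\ge\pi(\tau)-4e$ by Lemma 1. It remains to bound $e$. Under (N) the bound is immediate. Under (G) we have $e\le\ell/(mt)\le\ell/(6A)$ and $\ell\ge t\ge2A/m$. So (7) applies and gives

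$$e\lesssim\frac\ell t\Big(H(\ell)+\frac{\ell^{1/R}e^{1-1/R}}n+\frac\ell{n^R}\Big).$$

Consider which of the three terms is largest, and use $\ell\ge t$. This yields

$$e\lesssim\frac\ell tH(\ell)+\ell\Big(\frac\ell{tn}\Big)^R=\frac\varepsilon t+\frac{\ell^{1-\beta}}{m^kt}+\frac{\ell^{1/2}}{(mt)^R},$$

where we used $\alpha R=1/2$. Since $\varepsilon/t\le\ell\varepsilon/t^2$, this proves (9).

*Step 4: summing over $\ell$.* By Lemma 2, the $u$ that satisfy (9) for a given $\ell$ lie in a set of measure at most $60\zeta_\ell$. Sum over dyadic $\ell\in[t/2,2]$. Since $\beta\ne1$, we have $t^{-1}\sum_\ell\ell^{1-\beta}\lesssim t^{-\gamma}$. The sums of $\ell$ and of $\ell^{1/2}$ are bounded. Finally, $H(t)\le m^{-k}t^{-\gamma}+\varepsilon t^{-2}$. $\square$

### C.4 Completion

We bound $W_p(\lambda,\nu)$ for any two consistent laws. By symmetry it suffices to integrate over $V=\{u:q_\nu(u)<q_\lambda(u)\}$. Each $u\in V$ satisfies at least one of the following:

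- $\Delta(u)<26t_0$;
- $d_B(u)\ge\Delta(u)/3$;
- $u\in E_t$ for some dyadic $t\in[t_0,1]$.

By Lemma 6, each $E_t$ splits into measurable sets $E_t'$ and $E_t''$ with

$$|E_t'|\lesssim\varepsilon t^{-2},\qquad|E_t''|\lesssim(mt)^{-R}+m^{-k}t^{-\gamma}.$$

Let $U$ be the union of $\{u\in V:d_B(u)\ge\Delta(u)/3\}$ and all the $E_t'$. Lemma 4 gives

$$\int_U\Delta^3\lesssim\varepsilon+\sum_t\varepsilon t\lesssim\varepsilon.$$

As $\Delta\le2$, it follows that $\|\Delta\mathbf 1_U\|_p\lesssim\varepsilon^{1/\max(p,3)}$.

For $p\ge k$, the remaining part satisfies

$$\int_{V\setminus U}\Delta^p\lesssim m^{-k}+\sum_t\big(t^k(mt)^{-k-1}+m^{-k}t^{p-\gamma}\big)\lesssim m^{-k}\Big(1+\sum_tt^{p-\gamma}\Big).$$

We have $p>\gamma$ unless $p=k=1$. So the last sum is $O(\log m)$ in that case and bounded otherwise. For $p<k$, the $L^p$ norm is at most the $L^k$ norm, which is $O(1/m)$. This proves the upper bound of Theorem 2.

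For $k=1$ the argument used only $g\le1/m$ and the hypothesis of Lemma 3. It therefore also proves Corollary 1. $\square$

## Appendix D. The witness laws (Theorems 1 and 2, lower bounds)

We work with laws of $\eta$ on $[0,1]$ and define $\mathcal F$ for them by (1). The two laws in each pair have the same mean. Centring them therefore changes neither their distance nor the difference of their profiles. If two laws can produce the same answers to a procedure, its error on one of them is at least half their distance. Budgets are again written as $v=1/(1+\rho)$.

A *block* of mass $w$ on $J=[x,x+d]$ is the measure $w(\frac14\delta_x+\frac34\delta_{x+2d/3})$. To *flip* it is to replace it by $w(\frac34\delta_{x+d/3}+\frac14\delta_{x+d})$, which has the same moments of orders $0$, $1$ and $2$. A *block law* consists of an atom at $1$, blocks on disjoint closed intervals in $(0,\frac12]$, and any remaining mass at $0$.

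**Lemma 7 (Flips).** *Let $\nu$ be obtained from a block law $\lambda$ by flipping some of its blocks, and let $(J,w,d)$ range over the flipped blocks.*

*(a) $W_p(\lambda,\nu)^p=\sum w(d/3)^p$.*

*(b) The profiles agree at every $v\in(0,1]$ outside $\bigcup\sigma_\lambda(J)$.*

*(c) If $\lambda\{1\}\ge\frac12$, then $\|\mathcal F_\lambda-\mathcal F_\nu\|_\infty\le2\max wd^2$.*

*Proof.* (a) The monotone coupling moves all the mass of a flipped block by $d/3$ and fixes the rest.

For (b) and (c), note that a flip leaves $M_2$ unchanged outside $J$ and changes it by at most $wd^2$ on $J$.

(b) At $v=1$ both profiles equal the mean. For $v<1$ the law $\lambda$ has a contact point. It lies outside the flipped intervals, because $\sigma_\lambda$ is continuous below $1$. The functions $N_\lambda$ and $N_\nu$ agree near this point. It is thus a local minimiser for $\nu$, hence a global one, with the same value.

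(c) For $\rho\ge1$, (2) shows that $\tau=1$ is a contact point of both laws, so both profiles equal $1$. For $\rho\le1$, (1) bounds the difference by $\sqrt2\,\|N_\lambda-N_\nu\|_\infty$. On $(0,\frac12]$ we have $N_\lambda+N_\nu\ge1/\sqrt2$. Hence $|N_\lambda-N_\nu|\le\sqrt2\,wd^2$ on $J$. $\square$

### D.1 Noise

For $0<d\le1/(4n)$, let $\lambda_{n,d}$ have mass $\frac12$ at $1$ and a block of mass $1/(2n)$ on each interval $[i/(2n)-d,\,i/(2n)]$, $1\le i\le n$. Flipping every block moves the law by $d/3$ in each $W_p$ and moves the profile by at most $d^2/n$.

Taking $n=\lceil\varepsilon^{-1/3}\rceil$ and $d=1/(4n)$ gives $\omega_p(\varepsilon)\ge\varepsilon^{1/3}/24$.

The law $\lambda_{n,d}$ has $K=2n+1$ atoms, and the pair satisfies $W_2^2\ge\frac n9\|\mathcal F_\lambda-\mathcal F_\nu\|_\infty$ for arbitrarily small $d$. So Theorem 1(2) is optimal up to its numerical constant.

Now take mass $\frac12$ at $1$, one block of mass $\varepsilon/2$ on $[\frac14,\frac12]$, and the rest at $0$. Flipping the block moves the profile by at most $\varepsilon/16$. It moves the law by $(\varepsilon/2)^{1/p}/12\ge\varepsilon^{1/p}/24$.

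This completes Theorem 1(3). It also gives $\mathcal E_{p,k}(m,\varepsilon)\ge\varepsilon^{1/\max(p,3)}/48$. In the remaining constructions all answers are exact.

### D.2 The bound $1/m$ for any number of rounds

Run the procedure on $\lambda=\lambda_{2m,\,1/(8m)}$. Between two blocks, at least two support points lie above $\tau$. By (3), $e>0$ there and $\sigma$ is strictly decreasing. The $2m$ sets $\sigma(J)$ are therefore disjoint, and at least $m$ of them contain no query.

Flip those blocks. By Lemma 7(b) and induction on the rounds, the procedure makes the same queries and receives the same answers. The two laws are at least $1/(96m)$ apart in $W_1$, and hence in $W_p$.

### D.3 The logarithm for a fixed grid

Fix any $m$ queries. By D.2 we may assume $m\ge4$. Let $n=\lfloor\log_4m\rfloor$ and $c=1/128$. For $\theta\in[\frac14,\frac12]$, let $\lambda_\theta$ be the block law with mass $\theta$ at $1$ and blocks

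$$J_j=[4^{-j},\,2\cdot4^{-j}],\qquad w_j=c\,4^j/m,\qquad1\le j\le n.$$

The blocks have total mass below $1/8$.

For $\tau\in J_j$ put $y=(1-\tau)/L(\tau)$. We have $M_1\le(1-\tau)(\theta+\frac18)$ and $M_2\ge\theta(1-\tau)^2$. Together with (2), this gives $1\le y\le\frac32$, and so $L\ge\frac13$. Also by (2),

$$e\le\pi-\theta\le\sum_{i\le j}w_i\le2w_j.$$

From (3) and from differentiating $M_1^2/M_2$ in $\theta$, we obtain

$$|\sigma_{\lambda_\theta}(J_j)|\le12w_j4^{-j}=\frac{12c}m,\qquad\frac{\partial}{\partial\theta}\sigma_{\lambda_\theta}(\tau)=2y-y^2\ge\frac34.$$

If a query $v$ lies in $\sigma_{\lambda_\theta}(J_j)$, then $0\le\sigma_{\lambda_\theta}(4^{-j})-v\le12c/m$. This confines $\theta$ to an interval of length at most $16c/m$. Over all $m$ queries, these intervals have total length at most $1/8$, which is half the range of $\theta$.

Averaging over $\theta$, we find a $\theta$ for which at least $n/2$ of the sets $\sigma_{\lambda_\theta}(J_j)$ contain no query. Flipping those blocks changes no answer and moves the law by at least $cn/(6m)$ in $W_1$. Hence $\mathcal E_{1,1}(m,0)\gtrsim(\log m)/m$.

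### D.4 The bound $m^{-k/p}$ for $k$ rounds

Let $x_i=i/(3k+4)$ and $X_j=\{x_{3j+1},x_{3j+2},x_{3j+3}\}$ for $0\le j\le k$. Let $(l_x)_{x\in X_j}$ be the quadratic Lagrange basis on $X_j$. It is bounded on $[0,1]$ by $\Gamma=(3k+4)^2$. The signed measure

$$\mu_{j,y}=\delta_y-\sum_{x\in X_j}l_x(y)\,\delta_x$$

integrates every polynomial of degree at most two to zero.

We answer the queries so that after round $j$ there are a law $\lambda_j$ and an interval $G_j=(\theta_j-d_j,\theta_j+d_j)\subset(\frac14,\frac34)$ with these properties:

- $\lambda_j$ is supported on $\{0,1\}\cup X_0\cup\dots\cup X_j$.
- It has mass $\theta_j$ at $1$ and mass $d_j/4$ at each point of $X_j$.
- All answers so far are exact for $\lambda_j$, and no query so far lies in $G_j$.

Start with $\theta_0=\frac12$, $d_0=\frac14$, and the remaining mass at $0$.

*Claim.* Let $\nu$ be a law with $\nu\{1\}\ge\theta_j$. Suppose $\nu-\lambda_j$ is supported on $[\min X_j,1]$ and has zero moments of orders $0$, $1$ and $2$. Then the profiles of $\nu$ and $\lambda_j$ agree at every $v\notin G_j$.

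If $v\le\theta_j-d_j$, then $\tau=1$ is a contact point of both laws by (2), and both profiles equal $1$. If $v\ge\theta_j+d_j$, put $x=\min X_j$. The two laws have the same $M_1$ and $M_2$ on $(-\infty,x]$. For both,

$$\sigma(x)\le\pi_{\lambda_j}(x)=\theta_j+d_j/2<v.$$

The restriction rule now proves the claim.

Given the queries of round $j+1$, put $a=d_j/(8\Gamma)$ and $d_{j+1}=a/(2m+2)$. The interval $(\theta_j,\theta_j+a)\subset G_j$ contains an open interval $G_{j+1}$ of length $2d_{j+1}$ that is free of queries. Let $\theta_{j+1}$ be its midpoint and set

$$\lambda_{j+1}=\lambda_j+(\theta_{j+1}-\theta_j)\,\mu_{j,1}+\frac{d_{j+1}}4\sum_{y\in X_{j+1}}\mu_{j,y}.$$

Each point of $X_j$ loses mass at most $2\Gamma a=d_j/4$, so $\lambda_{j+1}$ is a probability law. By the claim, the earlier answers are exact for it. Answering round $j+1$ according to $\lambda_{j+1}$ completes the induction.

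After round $k$ we have $d_k\gtrsim m^{-k}$. The measure

$$\nu=\lambda_k+\frac{d_k}{8\Gamma}\,\mu_{k,1}$$

is a probability law, and by the claim it gives the same answers as $\lambda_k$. Its atom at $1$ is heavier by $d_k/(8\Gamma)$, and all other atoms of both laws are at distance at least $1/(3k+4)$ from $1$. Therefore

$$W_p(\lambda_k,\nu)^p\ge\frac{d_k}{8\Gamma(3k+4)^p}\gtrsim m^{-k}.$$

Since $\mathcal E_{p,k}(m,\varepsilon)\ge\mathcal E_{p,k}(m,0)$, the bounds of D.1–D.4 together give the lower bound of Theorem 2. $\square$
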